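# Exact Rate Exponents for Linear Regression with a Kernel Error Model and Jumps in the Error Density

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Yuan & De Gooijer estimate regression coefficients by maximizing a leave-one-out kernel likelihood of the residuals. We determine how fast this estimator converges when the error density is smooth and positive on a compact interval and zero outside it. The regression is linear with bounded covariates. The kernel is smooth, symmetric, unimodal and compactly supported, and the bandwidth $h=n^{-\beta+o(1)}\to0$ is nonrandom. Under regularity conditions on the design, we prove matching upper and lower bounds on the rate exponent for every $0\le\beta<1$. The exponent rises to $3/4$ at $\beta=1/2$ and then falls. For a scalar covariate with finitely many values it never recovers. For a uniform covariate it turns again at $\beta=4/5$ and tends to the optimal value 1. For $\beta<2/3$ we also obtain the limit distributions. When $nh^2\to\infty$, twice the log likelihood ratio converges to a chi-square variable times a constant that depends only on the kernel and is strictly less than one.

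*Key words:* bandwidth, kernel likelihood, lower bound, nonregular regression, U-statistic, Wilks property.

*Running Heading:* Kernel error regression with jumps

## 1 Introduction

Consider independent observations from the linear model

$$Y_i=\theta^{*\top}X_i+\epsilon_i,\qquad (i=1,\dots,n),\tag{1}$$

where the $(X_i,\epsilon_i)$ are copies of $(X,\epsilon)$ and $\theta^*$ is an interior point of a compact set $\Theta\subset\mathbb R^p$. The error $\epsilon$ is independent of $X$ and has an unknown density $f$, which absorbs any intercept. Yuan & De Gooijer (2006), hereafter YD, replace $f$ in the likelihood by a kernel estimate with bandwidth $h$, recomputed at each $\theta$. Under conditions that include $nh^4\to\infty$, they state that the maximizer is $\sqrt n$-normal and that the likelihood ratio has its usual chi-square limit.

YD assume that $f$ has compact support and that the kernel estimate is uniformly consistent there in relative error, which is their condition (A6). The one explicit class offered for (A6), in their Proposition 1, consists of densities that are continuous and bounded away from zero on their support. Such a density jumps at the ends of its support, where the kernel estimate tends to half the true value. So (A6) fails on this class; the proof of that proposition needs continuity on the whole line. Moreover, the jumps make the optimal rate $n$ rather than $\sqrt n$. We ask how much of this gain the estimator of YD can deliver.

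The answer is not monotone in the bandwidth. For $h=n^{-\beta}$ and a scalar covariate that is uniform on an interval, we show that the error is $n^{-\rho+o_P(1)}$, with $\rho$ as follows.

| Range of $\beta$ | Exponent $\rho$ | What determines the error |
|---|---|---|
| $0<\beta\le1/2$ | $(1+\beta)/2$ | residuals near the two jumps |
| $1/2\le\beta\le4/5$ | $1-\beta/2$ | chance clustering of interior residuals |
| $4/5\le\beta<1$ | $2\beta-1$ | isolation of an extreme residual |

Thus a bandwidth of the rule-of-thumb order $n^{-1/5}$ gives the rate $n^{3/5}$. Decreasing the bandwidth improves the rate to $n^{3/4}$, worsens it again to $n^{3/5}$, and finally improves it to almost $n$. The last phase is absent for a binary covariate.

Section 2 defines the estimator and reviews related work. Section 3 gives upper bounds, Section 4 limit distributions and Section 5 lower bounds. Section 6 discusses the scope of the results. All lemmas are stated and proved in the Appendix.

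## 2 Kernel error regression

### 2.1 The estimator

Let $K$ be a kernel and $k=h^{-1}K(\cdot/h)$. The estimator $\hat\theta_n$ is any measurable maximizer over $\Theta$ of the continuous function

$$l_n(\theta)=\prod_{i=1}^n\frac1{n-1}\sum_{j\ne i}k\big(Y_i-Y_j-\theta^\top(X_i-X_j)\big).\tag{2}$$

This is the likelihood (4) of YD. Their transformation of the residuals is the identity here, as they prescribe when no parameter cancels in the differences. There is no trimming.

### 2.2 Some related results

For errors with finite Fisher information, efficient estimation with unknown $f$ goes back to Stone (1975) and Bickel (1982). Criteria close to (2) are treated in regular settings by Wolsztynski *et al.* (2005) and Yao & Zhao (2013). For errors with jumps, the rate $n$ is attained by methods built for that situation; see Smith (1994) and Chernozhukov & Hong (2004). Our question concerns the general-purpose criterion (2), for which we know of no earlier rate, limit law or lower bound under jumps.

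Three of the mechanisms below have precedents. Van Es (1991) studies the effect of jumps on the leave-one-out likelihood as a bandwidth selector. Cattaneo *et al.* (2014) show that a degenerate U-statistic enters the limit variance of a semiparametric estimator at small bandwidths. Schuster & Gregory (1981) show that isolated observations can make likelihood cross-validation inconsistent. In our third phase, that same sensitivity makes the estimator nearly rate optimal.

## 3 Consistency and upper bounds

We use the following conditions. The letters $c,C$ denote positive constants that may change from line to line.

**(C1)** $f$ vanishes outside $[a,b]$. On $[a,b]$ it is positive and has a Lipschitz derivative.

**(C2)** $K$ is a symmetric density with a Lipschitz derivative on $\mathbb R$. It is nonincreasing on $[0,\infty)$, and $\{K>0\}=(-1,1)$.

**(C3)** $X$ is bounded and $\Sigma=\operatorname{Var}X$ is nonsingular.

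**(C4)** Let $\mu(u)=\operatorname{ess\,sup}u^\top X$. For some $\kappa\ge0$, all unit vectors $u$ and all $0<s\le1$,
$$cs^\kappa\le P\{u^\top X\ge\mu(u)-s\}\le Cs^\kappa .$$

**(C5)** Either $p=1$ or $X$ has a density.

**(H)** $h$ is nonrandom, $h\to0$, and $h=n^{-\beta+o(1)}$ with $0\le\beta<1$.

Conditions (C1)–(C3) are assumed throughout, and bandwidths are always nonrandom.

**Remark 1:** Truncated normal mixtures satisfy (C1) and the biweight kernel satisfies (C2). Both appear in the simulations of YD. A covariate density supported on an ellipsoid, and bounded away from zero and infinity there, gives $\kappa=(p+1)/2$. A scalar covariate with finitely many values gives $\kappa=0$.

Put $G(x)=\int_{-\infty}^xK$, $J=2K-K*K$, and

$$\psi(x)=\frac{K(x)}{G(x)}+\int_0^\infty\frac{K'(x-y)}{G(y)}\,dy,\qquad x\ge0 .$$

The function $\psi$ is continuous, vanishes for $x\ge2$, and has $\psi(0)>0$. Define

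$$A=\{f(a)+f(b)\}\psi(0),\qquad V=\{f(a)+f(b)\}\int_0^\infty\psi^2,\qquad D=(b-a)\int (J')^2,$$

$$\sigma_n^2=\frac{Vn}h+\frac D{h^3},\qquad s_n=\frac{h\sigma_n}{An}=\frac1A\Big(\frac{Vh}n+\frac D{n^2h}\Big)^{1/2}.$$

In the proofs we centre and rescale $X$ so that $EX=0$ and $|X|\le1$. This loses no generality, since (2) involves only differences. Write $t=\theta-\theta^*$, $\hat t=\hat\theta_n-\theta^*$, $N=nh$ and $\tau=|t|+h$. The residual $Z_t=\epsilon-t^\top X$ has density $f_t(z)=Ef(z+t^\top X)$. Let $\hat w_i=\hat w_i(t)$ be the $i$th factor in (2), and let $\ell(t)=\sum_i\log\hat w_i$.

As a device of proof we smooth the logarithm. Let $c_0=\min_{[a,b]}f/4$. Take a smooth nondecreasing $\chi$ that equals 0 on $(-\infty,c_0/2]$ and 1 on $[c_0,\infty)$, and put

$$L(y)=\log c_0+\int_{c_0}^y\frac{\chi(s)}s\,ds,\qquad S(t)=\sum_{i=1}^nL(\hat w_i).$$

Then $L\ge\log$, with equality on $[c_0,\infty)$, so $S\ge\ell$. Also $L$ is nondecreasing, its derivatives are bounded, and $yL(y)$ is convex.

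**Theorem 1.** *(i) Under (H), $P(|\hat\theta_n-\theta^*|\le n^\eta s_n)\to1$ for every $\eta>0$.*

*(ii) Suppose $h\to0$ and $nh/\log n\to\infty$. Assume (C4) with $\kappa>0$, or assume that $X$ has a bounded density and put $\kappa=1$. Then, for some $C_1$,*
$$P\big\{|\hat\theta_n-\theta^*|\le C_1h(nh)^{1/\kappa}\log n\big\}\to1 .$$

**Proof:** (i) Take $\eta<1-\beta$. By Lemmas 2, 3(iii) and 5(i), with probability tending to one and for all $t$,

$$\ell(t)-\ell(0)\le\begin{cases}-cn|t|+n^{\eta/3}\{(n|t|)^{1/2}+h^{-1/2}\},&|t|\ge h,\\[2pt] -cn|t|^2/h+n^{\eta/3}\sigma_n|t|+n^{-1},&|t|\le h.\end{cases}$$

Let $|t|\ge n^\eta s_n$. In the first case $n|t|\ge N\ge n^\eta$ and $n|t|\ge cn^\eta h^{-1/2}$. In the second, $n|t|^2/h\ge cn^\eta\sigma_n|t|\ge cn^{2\eta}$. In both cases $\ell(t)<\ell(0)$ for large $n$.

(ii) The probability that some $\epsilon_i$ has no other error within $h/2$ is at most $ne^{-cN}\to0$. So $\ell(0)>-\infty$ with probability tending to one. We show that $\ell(t)=-\infty$ for all $|t|\ge C_1hN^{1/\kappa}\log n$, again with probability tending to one.

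For each such $t$ there is an interval of length at least $c|t|N^{-1/\kappa}$ on which $c/N\le f_t\le C/N$. Under (C4), take the points $a-|t|\mu(t/|t|)+|t|s$ with $N^{-1/\kappa}\le s\le2N^{-1/\kappa}$. If instead $X$ has a bounded density, then $f_t$ has Lipschitz constant at most $C/|t|$, because $f$ has bounded variation. We then take an interval on which $f_t$ passes from $1/N$ to $2/N$ and stays between these values.

Choose $m=\lfloor cC_1\log n\rfloor$ disjoint cells of length $5h$ in this interval. Each cell, and its middle fifth, has probability between $c/n$ and $C/n$. Call a cell successful if it contains exactly one residual and that residual lies in its middle fifth.

Reveal the contents of the cells in turn. While at most $n/2$ residuals have been found, the next cell has conditional success probability at least some $c_2>0$ not depending on $C_1$. Hence no cell succeeds with probability at most
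$$(1-c_2)^m+2^n(Cm/n)^{n/2}\le n^{-p-1},$$
provided $C_1$ is large.

Apply this on an $h/2$-net of the values of $t$ in question, which has $O(h^{-p})=o(n^p)$ points. At each net point some residual is at distance at least $2h$ from all the others. Moving $t$ by $h/2$ changes differences of residuals by at most $h$. The corresponding factor of (2) therefore stays zero. ∎

**Remark 2:** If $X$ has a bounded density, the choice $h=(\log n)^2/n$ gives error $O_P\{(\log n)^5/n\}$ for every $f$ satisfying (C1). This is optimal up to the logarithmic factor. Indeed, the laws of the sample at $\theta^*$ and $\theta^*+t$ are within $Cn|t|$ in total variation, so no estimator has error $o_P(1/n)$ locally uniformly.

## 4 Limit distributions and the Wilks property

### 4.1 Asymptotic normality

**Theorem 2.** *If $h\to0$ and $h\ge n^{-\beta_0}$ for some $\beta_0<2/3$, then*
$$s_n^{-1}(\hat\theta_n-\theta^*)\xrightarrow{D}\mathcal N(0,\Sigma^{-1}).$$

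**Proof:** By passing to subsequences we may assume (H) with $\beta<2/3$. Then $s_n/h=\sigma_n/(An)\le n^{-c}$. For small $\eta$, Lemmas 2(ii), 3(ii) and 5(i) give, uniformly in $|t|\le n^\eta s_n$,

$$\ell(t)-\ell(0)=t^\top\nabla S(0)-\frac{An}{2h}\,t^\top\Sigma t\,\{1+o_P(1)\}+o_P(1).$$

Put $t=s_nv$, $W_n=\nabla S(0)/\sigma_n$ and $r_n=\sigma_ns_n\ge V/A$. Then

$$\{\ell(s_nv)-\ell(0)\}/r_n=v^\top W_n-\tfrac12v^\top\Sigma v+o_P(1+|v|^2).\tag{3}$$

By Lemma 4, $W_n\xrightarrow{D}\mathcal N(0,\Sigma)$. By Theorem 1(i), $\hat v=\hat t/s_n$ lies in the range of (3) with probability tending to one. Comparison with $v=0$ gives $\hat v=O_P(1)$. Comparison with $v=\Sigma^{-1}W_n$ then gives $\hat v=\Sigma^{-1}W_n+o_P(1)$. ∎

### 4.2 The likelihood ratio

Let $\Theta_0$ be the intersection of $\Theta$ with an affine subspace of dimension $q<p$ that contains $\theta^*$. Put $\lambda_n=\log(\max_\Theta l_n/\max_{\Theta_0}l_n)$ and

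$$r_K=\frac VA=\frac1{\psi(0)}\int_0^\infty\psi^2 .$$

**Theorem 3.** *Under the conditions of Theorem 2,*
$$\frac{2\lambda_n}{r_K+D/(Anh^2)}\xrightarrow{D}\chi^2_{p-q}.$$
*Moreover, $0<r_K<1$ for every kernel satisfying (C2).*

**Proof:** The denominator equals $r_n$. The proof of Theorem 1(i) also localizes the maximizer over $\Theta_0$. Maximize (3) over the whole space and over the subspace. Up to $o_P(1)$, twice the difference is the squared length of an orthogonal projection of $\Sigma^{-1/2}W_n$ of rank $p-q$. This proves the limit.

For the inequality, put $R=1/G$ on $[0,\infty)$. Since $G$ is concave there, $R$ is convex, and it decreases from 2 to 1. Let $\nu(ds)=-K'(s)ds$ on $(0,1)$, so that $K(x)=\int1\{|x|<s\}\nu(ds)$. Then

$$\psi=\int g_s\,\nu(ds),\qquad \psi(0)=\int(2+R)\,d\nu,\qquad G(s)-\tfrac12=\int\min(s,u)\,\nu(du),$$

where $g_s(x)=R(x+s)+R(x)$ for $x<s$ and $g_s(x)=R(x+s)-R(x-s)$ for $x>s$.

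Fix $0<s<u<1$ and put $d=R(s)-1$ and $e=R(u)-1$, so that $0\le e\le d<1$. We bound $g_sg_u$ on three intervals.

- On $(0,s)$ it is at most $(R+1+d)(R+1+e)$.
- On $(s,u)$ it is strictly negative.
- At $x=u+y$ with $y>0$, convexity bounds it by $\{R(y)-R(y+2s)\}\{R(y)-1\}$. The integral of this bound is at most $\int_0^s(R-1)^2+2sd^2$.

Comparing $G$ and $R$ with their chords gives $\int_0^sR^2\le2(1+d)s$ and $\int_0^sR\le(3+d)s/2$. Therefore

$$\begin{aligned}\int_0^\infty g_sg_u&<\int_0^s\{2R^2+(d+e)R+(1+d)(1+e)+1\}+2sd^2\\&\le s\,(6+\tfrac{13}2d+4d^2+\tfrac52e).\end{aligned}$$

Let $\omega=R(2+R)/(2-R)$. Then $\omega(s)\ge(1+d)^2(3+d)\ge3+7d+5d^2$, and likewise $\omega(u)\ge3+7e$. So $\int g_sg_u<\min(s,u)\{\omega(s)+\omega(u)\}$ whenever $s\ne u$. Since $\nu$ has no atoms, integration against $\nu\otimes\nu$ yields

$$\int_0^\infty\psi^2<2\int\omega\,(G-\tfrac12)\,d\nu=\int(2+R)\,d\nu=\psi(0).\qquad∎$$

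**Remark 3:** If $h\to0$ and $nh^2\to\infty$, which covers the bandwidths in Theorem 5 of YD, then $2\lambda_n\xrightarrow{D}r_K\chi^2_{p-q}$. The ordinary chi-square test is thus asymptotically conservative. Division by $r_K$ corrects it without any estimate of $f$. Kernel-dependent constants also occur in the Wilks phenomenon of Fan *et al.* (2001).

## 5 Lower bounds

Let $\beta_\kappa=(2\kappa+2)/(3\kappa+2)$, which lies in $(2/3,1]$, and define

$$\rho(\beta)=\begin{cases}(1+\beta)/2,&0\le\beta\le1/2,\\ 1-\beta/2,&1/2\le\beta\le\beta_\kappa,\\ \beta-(1-\beta)/\kappa,&\beta_\kappa<\beta<1.\end{cases}$$

For $\kappa=0$ the third range is empty, and we read $N^{1/\kappa}$ as $\infty$.

**Theorem 4.** *Under (C1)–(C5) and (H),*
$$\frac{\log|\hat\theta_n-\theta^*|}{\log n}\xrightarrow{P}-\rho(\beta).$$

**Proof:** For $\beta<2/3$ this follows from Theorem 2. For $\beta\ge2/3$ we have
$$\min\{n^{-1}h^{-1/2},\,hN^{1/\kappa}\}=n^{-\rho(\beta)+o(1)},$$
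so Theorem 1 gives the upper bound on the error. It remains to prove the lower bound.

Let $\beta=2/3$, so that $\rho(\beta)=\beta$ and $\sigma_n=n^{1+o(1)}$. Fix a small $\eta>0$ and put $\delta=hn^{-\eta}$. By Lemma 4, $|\nabla S(0)|\ge n^{1-\eta/4}$ with probability tending to one. By Lemmas 2(ii), 3(ii) and 5(i), uniformly in $|t|\le\delta$,

$$\ell(t)-\ell(0)=t^\top\nabla S(0)+O_P(\delta n^{1-\eta/2}).$$

The value at $t=\delta\nabla S(0)/|\nabla S(0)|$ therefore exceeds every value on $|t|\le\delta/2$, with probability tending to one. Hence $P(|\hat t|>\delta/2)\to1$.

Now let $\beta>2/3$, so that $\rho(\beta)<\beta$. Take $0<\alpha_1<\alpha_2<\beta-\rho(\beta)$ and put $\delta_i=hn^{\alpha_i}$. Then $\delta_2\le n^{-1/2}$. On $|t|\le\delta_2$ we also have $n\tau\le n^{-c}h^{-1/2}$ and $|t|\le n^{-c}hN^{1/\kappa}$. By Lemmas 2(i) and 3(i), uniformly on this ball,

$$S(t)-S(0)=U(H_t)-U(H_0)+o_P(h^{-1/2}),$$

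where $U(H_t)$ is the degenerate U-statistic defined in the Appendix. Lemma 6 then provides a nonrandom set $\mathcal T$ of polynomially many points of the ball such that

$$h^{1/2}\Big\{\max_{\mathcal T}S-\sup_{|t|\le\delta_1}S\Big\}\xrightarrow{P}\infty .$$

We have $\ell\le S$ everywhere. By Lemma 5(ii), $\ell=S-o_P(h^{-1/2})$ uniformly on $\mathcal T$. Hence $P(|\hat t|>\delta_1)\to1$. Since $\alpha_1$ can be arbitrarily close to $\beta-\rho(\beta)$, the proof is complete. ∎

At the peak $\beta=1/2$ the lower bound has an exact constant.

**Theorem 5.** *Assume (C1)–(C5). Let $h\to0$ and $h\ge n^{-\beta_0}$ for some $\beta_0<(3\kappa+4)/(4\kappa+4)$. Let $W\sim\mathcal N(0,\,2A^{-2}\sqrt{VD}\,\Sigma^{-1})$. Then, for every $x>0$,*

$$\limsup_nP\big(n^{3/4}|\hat\theta_n-\theta^*|\le x\big)\le P(|W|\le x).$$

*For $h=\{D/(Vn)\}^{1/2}$ the probabilities converge to the right-hand side.*

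**Proof:** Pass to a subsequence on which (H) holds, with $\beta\le\beta_0$. If $\beta\ne1/2$, then $\rho(\beta)<3/4$ and the probability tends to zero by Theorem 4. If $\beta=1/2$, apply Theorem 2 and the inequality $s_n^2\ge2A^{-2}\sqrt{VD}\,n^{-3/2}$. This inequality is an equality at the stated bandwidth. ∎

**Remark 4:** For a scalar covariate with finitely many values, any $\beta_0<1$ is allowed. In that case no bandwidth $h\to0$ with $nh\ge n^c$, and no kernel satisfying (C2), improves on the rate $n^{3/4}$. For a uniform scalar covariate, improvement begins at $\beta=7/8$.

## 6 Discussion

For errors satisfying (C1), the condition $nh^4\to\infty$ is not needed for asymptotic normality, and it keeps the rate below $n^{5/8}$. Among the bandwidths of Theorem 2 the best order is $n^{-1/2}$. The faster rates of the third phase come from zeros of the likelihood. They concern the global maximizer, and we make no claim that a local search finds it.

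The results are restricted to linear mean functions, compactly supported kernels and nonrandom bandwidths. For $\beta\ge2/3$ we have found the exponent but not a limit distribution. For $nh=n^{o(1)}$ we have only the upper bound of Theorem 1(ii).

## References

Bickel, P.J. (1982). On adaptive estimation. *Ann. Statist.* **10**, 647-671.

Cattaneo, M.D., Crump, R.K. & Jansson, M. (2014). Small bandwidth asymptotics for density-weighted average derivatives. *Econometric Theory* **30**, 176-200.

Chernozhukov, V., Chetverikov, D. & Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* **41**, 2786-2819.

Chernozhukov, V. & Hong, H. (2004). Likelihood estimation and inference in a class of nonregular econometric models. *Econometrica* **72**, 1445-1480.

Erdős, L., Knowles, A. & Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. *Ann. Henri Poincaré* **14**, 1837-1926.

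Fan, J., Zhang, C. & Zhang, J. (2001). Generalized likelihood ratio statistics and Wilks phenomenon. *Ann. Statist.* **29**, 153-193.

Schuster, E.F. & Gregory, G.G. (1981). On the nonconsistency of maximum likelihood nonparametric density estimators. In *Computer science and statistics: Proceedings of the 13th symposium on the interface*, 295-298. Springer, New York.

Smith, R.L. (1994). Nonregular regression. *Biometrika* **81**, 173-183.

Stone, C.J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3**, 267-284.

Van Es, A.J. (1991). *Aspects of nonparametric density estimation.* CWI Tract 77, Amsterdam.

Wolsztynski, E., Thierry, E. & Pronzato, L. (2005). Minimum-entropy estimation in semi-parametric models. *Signal Processing* **85**, 937-949.

Yao, W. & Zhao, Z. (2013). Kernel density-based linear regression estimate. *Commun. Statist. Theory Meth.* **42**, 4499-4512.

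Yuan, A. & De Gooijer, J.G. (2006). Semiparametric regression with kernel error model. Tinbergen Institute Discussion Paper TI 2006-058/4.

## Appendix

Conditions (C1)–(C3) and (H) hold throughout, and $t$ ranges over a bounded set. In particular, $N$ exceeds a positive power of $n$. Let $\xi_i=(X_i,\epsilon_i)$ have law $P$, and let $P_j$ be the empirical measure of the $n-1$ observations other than $\xi_j$.

We use a moment version of the notation of Erdős *et al.* (2013). Write $W\prec u$, or $W=O_\prec(u)$, if for all $q\ge2$ and $\eta>0$ we have $\|W\|_{L^q}\le n^\eta u$ for large $n$, uniformly in $t$, indices and fixed arguments. An event is *overwhelming* if its complement has probability $O(n^{-m})$ for every $m$.

The relation $\prec$ is preserved by products and by maxima over polynomially many variables. The processes in Lemmas 2 and 6, and their bounds, have Lipschitz constants in $t$ that are at most a power of $n$. For them, a union bound on a fine grid turns $W(t)\prec u(t)$ into the overwhelming event that $|W(t)|\le n^\eta u(t)+n^{-1}$ for all $t$.

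A function $g$ of two observations is *local* if
$$|g(\xi,\tilde\xi)|\le Ch^{-1}1\{|Z_t-\tilde Z_t|\le Ch\}.$$
For symmetric $H$, put $H^c(\xi,\tilde\xi)=H(\xi,\tilde\xi)-PH(\xi,\cdot)-PH(\cdot,\tilde\xi)+P^2H$ and

$$U(H)=\frac1{n-1}\sum_{i<j}H^c(\xi_i,\xi_j).$$

We need three moment bounds.

**(M1)** If $|g|\le C$ and $Pg^2\le v$, then $\sum_i\{g(\xi_i)-Pg\}\prec\sqrt{nv}+1$, by Rosenthal's inequality. Since $f_t\le C$, every local $g$ satisfies $(P_j-P)g(\xi,\cdot)\prec N^{-1/2}$ and $P_j|g(\xi,\cdot)|\prec1$.

**(M2)** Let $W$ be a function of the sample. If for each $j$ there is a function $W_j$ not involving $\xi_j$ with $W-W_j\prec u$, then $W-EW\prec\sqrt n\,u$. Indeed, the Doob martingale differences $d_j$ satisfy $d_j\prec u$, and Burkholder's inequality gives $\|\sum d_j\|_{L^q}\le C_q\|(\sum d_j^2)^{1/2}\|_{L^q}$.

**(M3)** Suppose $|H(\xi,\tilde\xi)|\le h^{-1}\gamma(\xi)1\{|Z_t-\tilde Z_t|\le Ch\}$, where $0\le\gamma\le C$, $P\gamma^2\le v$ and $v\ge1/n$. Then $U(H)\prec\sqrt{v/h}$. To see this, write $U(H)$ as the martingale

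$$U(H)=\sum_j\{g_j(\xi_j)-Pg_j\},\qquad g_j(\xi)=\frac1{n-1}\sum_{i<j}\{H(\xi,\xi_i)-PH(\xi,\cdot)\}.\tag{4}$$

By (M1), $g_j(\xi)\prec\gamma(\xi)N^{-1/2}$ and $\sum_j\gamma(\xi_j)^2\prec nv$. The sum of the squared differences is thus $O_\prec(nv/N)$, and Burkholder's inequality applies.

**Lemma 1.** *Let $\mathbf k$ be a vector of symmetric local functions. Put $\mathbf w(\xi)=P\mathbf k(\xi,\cdot)$ and $\hat{\mathbf w}_i=P_i\mathbf k(\xi_i,\cdot)$. Let $\Phi$ be a fixed smooth function whose derivatives grow at most polynomially.*

*(i) For local $g$,*
$$\begin{aligned}\frac1{n-1}\sum_{i\ne j}\Phi(\hat{\mathbf w}_i)g(\xi_i,\xi_j)={}&P_j[\Phi(\mathbf w)g(\cdot,\xi_j)]\\&+\int g(\xi,\xi_j)\nabla\Phi(\mathbf w(\xi))^\top(P_j-P)\mathbf k(\xi,\cdot)\,P(d\xi)+O_\prec(N^{-1}).\end{aligned}$$

*(ii) The statistic $T=\sum_i\Phi(\hat{\mathbf w}_i)$ satisfies*
$$T-ET=\sum_i\{\phi(\xi_i)-P\phi\}+U(H)+O_\prec(\sqrt n/N),$$
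*where the bounded function $\phi$ and the local function $H$ are*
$$\phi(\xi)=\Phi(\mathbf w(\xi))+P[\nabla\Phi(\mathbf w)^\top\mathbf k(\cdot,\xi)],$$
$$H(\xi,\tilde\xi)=\{\nabla\Phi(\mathbf w(\xi))+\nabla\Phi(\mathbf w(\tilde\xi))\}^\top\mathbf k(\xi,\tilde\xi)+P[\mathbf k(\cdot,\xi)^\top\nabla^2\Phi(\mathbf w)\mathbf k(\cdot,\tilde\xi)].$$

**Proof:** (i) By (M1), $\max_i|\hat{\mathbf w}_i-\mathbf w(\xi_i)|\prec N^{-1/2}$. Linearizing $\Phi$ therefore costs $O_\prec(1/N)$. Condition on $\xi_j$ and put $B(\xi,\tilde\xi)=g(\xi,\xi_j)\nabla\Phi(\mathbf w(\xi))^\top\mathbf k(\xi,\tilde\xi)$. The linear term is
$$(n-1)^{-2}\sum_{i\ne j}\sum_{l\ne i}\{B(\xi_i,\xi_l)-PB(\xi_i,\cdot)\}.$$
The terms with $l=j$ contribute $O_\prec(1/N)$. In the Hoeffding decomposition of the rest, the projection is $(n-2)/(n-1)$ times the displayed integral, which is itself $O_\prec(N^{-1/2})$. The symmetrization of $hB$ satisfies (M3) with $\gamma(\xi)=C1\{|Z_t(\xi)-Z_t(\xi_j)|\le Ch\}$ and $v=Ch$. The degenerate part is thus $O_\prec(1/N)$.

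(ii) The statistic $T_j=\sum_{i\ne j}\Phi\{\hat{\mathbf w}_i-\mathbf k(\xi_i,\xi_j)/(n-1)\}$ does not involve $\xi_j$. By Taylor's formula and (i),

$$\begin{aligned}T-T_j&=\Phi(\hat{\mathbf w}_j)+\frac1{n-1}\sum_{i\ne j}\nabla\Phi(\hat{\mathbf w}_i)^\top\mathbf k(\xi_i,\xi_j)+O_\prec(1/N)\\&=\phi(\xi_j)+(P_j-P)H(\xi_j,\cdot)+O_\prec(1/N).\end{aligned}$$

Also $U(H)-(P_j-P)H(\xi_j,\cdot)$ does not involve $\xi_j$. Now apply (M2) to $T-\sum_i\phi(\xi_i)-U(H)$. ∎

For $T=S(t)$, put $w_t=f_t*k$. The two functions of Lemma 1(ii), to be evaluated at residuals, are

$$\phi_t(z)=L(w_t(z))+\int f_t(y)L'(w_t(y))k(y-z)\,dy,$$
$$H_t(z,\tilde z)=\{L'(w_t(z))+L'(w_t(\tilde z))\}k(z-\tilde z)+\int f_t(y)L''(w_t(y))k(y-z)k(y-\tilde z)\,dy .$$

For $z\in[a+3\tau,b-3\tau]$ these involve $f$ only on $[a,b]$, and $L$ may be replaced by $\log$. Substituting $y=z+hv$ in the convolutions shows that the gradients of $w_t$ and $\phi_t$ in $(t,z)$ are bounded and Lipschitz there, uniformly in $n$. For the same $z$,

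$$hH_t(z,\tilde z)=\frac{J((z-\tilde z)/h)}{f(z)}+O(\tau),\qquad h^2\partial_zH_0(z,\tilde z)=\frac{J'((z-\tilde z)/h)}{f(z)}+O(h).\tag{5}$$

Call an observation *interior* if $\epsilon\in[a+5\tau,b-5\tau]$. The probability of not being interior is $O(\tau)$.

**Lemma 2.** *Let $\bar S=S-ES$.*

*(i) $\bar S(t)-\bar S(0)=U(H_t)-U(H_0)+O_\prec\{\sqrt{n\tau}+(hN)^{-1/2}\}$, and $U(H_t)\prec h^{-1/2}$.*

*(ii) $\nabla S(0)\prec\sigma_n$. For $|t|\le h$, $\ \bar S(t)-\bar S(0)-t^\top\nabla S(0)\prec|t|^2\sigma_n/h$.*

**Proof:** (i) The difference $\phi_t(Z_t)-\phi_0(\epsilon)$ is $O(\tau)$ for interior observations and $O(1)$ otherwise. Its second moment is thus $O(\tau)$. Apply Lemma 1(ii), (M1) and (M3).

(ii) Fix a unit vector $u$, let $t=su$ with $0\le s\le h$, and put $\partial=h\,d/ds$. The vector $\mathbf k=(1,\partial,\partial^2)k(Z_t-\tilde Z_t)$ is symmetric and local. For each $s$ the second derivative exists almost surely, and derivatives may be taken under expectations, because $K'$ is Lipschitz and the errors have a density.

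The statistics $\partial S$ and $\partial^2S$ have the form in Lemma 1(ii), with $\Phi(y_0,y_1,y_2)$ equal to $L'(y_0)y_1$ and $L''(y_0)y_1^2+L'(y_0)y_2$ respectively. By the chain rule, the corresponding functions $\phi$ are $\partial^m\{\phi_t(Z_t)\}$ for $m=1,2$. These are $O(h)$ for interior observations and $O(1)$ otherwise. Hence

$$\partial^m\bar S\prec\sqrt N+h^{-1/2}\le Ch\sigma_n,\qquad m=1,2.$$

Finally, $E\nabla S(0)=0$, because $\nabla S(0)$ is linear in the centred $X_i$ given the errors. Taylor's formula with integral remainder and Minkowski's inequality finish the proof. ∎

**Lemma 3.** *Let $M(t)=ES(t)-ES(0)$.*

*(i) $|M(t)|\le Cn|t|$.*

*(ii) $M(t)=-\{A+o(1)\}\,n\,t^\top\Sigma t/(2h)$ along every sequence with $|t|/h\to0$.*

*(iii) $M(t)\le-cn\min(|t|^2/h,|t|)$ for all $t$ and all large $n$.*

**Proof:** (i) Regard $S$ as a function of the residuals $z_1,\dots,z_n$, and change their densities from $f$ to $f_t$ one at a time. This gives $M(t)=\sum_j\int(f_t-f)\varphi_j$. Here $\varphi_j(z)$ is the expectation of $S-S_j$ given $z_j=z$, with $S_j$ defined like $T_j$ above. The other residuals are independent, each with density $f$ or $f_t$. Since $|S-S_j|\le C(1+\hat w_j)$, we have $|\varphi_j|\le C$. Also $\|f_t-f\|_1\le C|t|$, which proves (i).

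(ii) Differentiation gives

$$h\varphi_j'(z)=E\,\frac h{n-1}\sum_{i\ne j}\{L'(\hat w_j)+L'(\hat w_i)\}k'(z-z_i).$$

Let $|z-a|\le|t|=o(h)$. For the residuals $z_i$ within $h$ of $z$, including $z_j$, Rosenthal's inequality gives $\hat w_i=f(a)G((z_i-a)/h)+o(1)+O_\prec(N^{-1/2})$. Both $f(a+hy)$ and $f_t(a+hy)$ converge boundedly to $f(a)1\{y>0\}$ for $y\ne0$. So, uniformly in $j$ and these $z$,

$$h\varphi_j'(z)\to\int_0^\infty\{2+1/G(y)\}K'(-y)\,dy=\psi(0).$$

Likewise, $h\varphi_j'(z)\to-\psi(0)$ for $|z-b|\le|t|$.

Put $\Psi_j(s)=\int_a^bf(x)\varphi_j(x-s)dx$. Then
$$\Psi_j'(s)=f(a)\varphi_j(a-s)-f(b)\varphi_j(b-s)+\int_a^bf'(x)\varphi_j(x-s)\,dx.$$
The last integral has a bounded Lipschitz constant, since $f'1_{[a,b]}$ has bounded variation. Thus $\Psi_j''(s)=-\{A+o(1)\}/h$ for $|s|\le|t|$. Now use $M(t)=\sum_jE\{\Psi_j(t^\top X)-\Psi_j(0)\}$ and $EX=0$.

(iii) It suffices to show that $M(t)/\{n\min(|t|^2/h,|t|)\}$ has a negative upper limit along every subsequence of nonzero $t$ for which $t\to t_\infty$, $t/|t|\to u$ and $|t|/h\to l\in[0,\infty]$. The case $l=0$ is (ii). In the other cases we use

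$$ES(t)=n\int f_tm_t,\qquad m_t(z)=E\{L(\hat w_1)\mid z_1=z\}=L(w_t(z))+O(N^{-1/2}).$$

Suppose $t_\infty\ne0$. Then $M(t)/n\to\int f_{t_\infty}L(f_{t_\infty})-\int fL(f)$, which is nonpositive by Jensen's inequality. For $z$ in some interval, $f(z+t_\infty^\top X)$ is zero with positive probability and at least $4c_0$ with positive probability. Since $yL(y)$ is not affine on $[0,4c_0]$, the limit is strictly negative.

Suppose now that $t\to0$ and $l>0$, so that $\tau\le C|t|$. For $z\in[a+\tau,b-\tau]$ we have $f_t-f=O(|t|^2)$ on $[z-h,z+h]$. Replacing one residual at a time gives $|m_t-m_0|(z)\le C(k*|f_t-f|)(z)=O(|t|^2)$. This interval therefore contributes $O(\tau^2)$ to $M(t)/n$.

On $[a-\tau,a+\tau]$ put $z=a+hx$, and let $F$ be the distribution function of $-t^\top X/h$. Then
$$f_t(z)=f(a)F(x)+O(\tau),\qquad w_t(z)=f(a)(F*K)(x)+O(\tau).$$
Let $\Lambda(y)=L(f(a))-L(f(a)y)$ on $[0,1]$. This function is nonincreasing and equals $-\log y$ on $[1/4,1]$, so $\Lambda(y)\ge1-y$. Since $EX=0$, we have $\int(F-1_{[0,\infty)})=0$. The contribution of this interval is therefore $-hf(a)\mathcal E(F)+o(\tau)$, where

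$$\mathcal E(F)=\int F\,\Lambda(F*K)-\int_0^\infty\Lambda(G).$$

The endpoint $b$ is treated in the same way. It remains to show that $\mathcal E(F)\ge c|t|/h$ eventually.

If $l=\infty$, this follows from $\|F-F*K\|_1\le1$, which gives $\mathcal E(F)\ge\int F(1-F)-C\ge c|t|/h-C$.

If $l<\infty$, then $\mathcal E(F)\to\mathcal E(F_\infty)$, where $F_\infty$ is the distribution function of the nondegenerate variable $W=-lu^\top X$. Put $y(x)=\int_{-\infty}^xF_\infty=E(x-W)_+$. By concavity of $G$ on $[0,\infty)$,

$$(F_\infty*K)(x)=EG(x-W)\le EG\{(x-W)_+\}\le G(y(x)).$$

The first inequality is strict where $0<F_\infty(x)<1$. Since $G(y(x))\ge1/2$, it stays strict after applying $\Lambda$. Hence

$$\int F_\infty\Lambda(F_\infty*K)>\int y'(x)\Lambda\{G(y(x))\}\,dx=\int_0^\infty\Lambda(G),$$

that is, $\mathcal E(F_\infty)>0$. ∎

**Lemma 4.** $\nabla S(0)/\sigma_n\xrightarrow{D}\mathcal N(0,\Sigma)$.

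**Proof:** We have $h\nabla S(0)=-\sum_jQ_jX_j$, where

$$Q_j=\frac h{n-1}\sum_{i\ne j}\{L'(\hat w_j(0))+L'(\hat w_i(0))\}k'(\epsilon_j-\epsilon_i)$$

depends only on the errors. Apply Taylor's formula to the term with $\hat w_j$ and Lemma 1(i) to the other term. This gives $Q_j=Q_{j1}+Q_{j2}+O_\prec(1/N)$, with

$$Q_{j1}=h\phi_0'(\epsilon_j),\qquad Q_{j2}=(P_j-P)g(\epsilon_j,\cdot),\qquad g=h\,\partial_zH_0 .$$

For interior observations, $Q_{j1}=O(h)$. Uniformly in $0\le x\le5$, direct substitution gives $h\phi_0'(a+hx)\to\psi(x)$ and $h\phi_0'(b-hx)\to-\psi(x)$. By Chebyshev's inequality, $\sum Q_{j1}^2=VN\{1+o_P(1)\}$.

The function $g$ is local, so $\max_j|Q_{j2}|\prec N^{-1/2}$. By (5), $E\sum Q_{j2}^2=\{D+o(1)\}/h$. Deleting every term that involves one given observation changes $\sum Q_{j2}^2$ by $O_\prec(N^{-1/2})$. By (M2), this sum differs from its mean by $O_\prec(h^{-1/2})$.

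Further, $\sum|Q_{j1}Q_{j2}|\prec N^{1/2}$, and the squared remainders sum to $O_\prec\{(hN)^{-1}\}$. Put $v_n=h^2\sigma_n^2=VN+D/h$. Each of $h^{-1/2}$, $N^{1/2}$ and $(hN)^{-1}$ is at most $Cv_nN^{-1/2}$. Thus $\sum Q_j^2/v_n\xrightarrow{P}1$. Also $\max Q_j^2/v_n\prec1/N$. The Lindeberg theorem, applied conditionally on the errors, gives the result. ∎

**Lemma 5.** *(i) For some $c_1>0$, with overwhelming probability $\ell(t)=S(t)$ for all $|t|\le c_1h$.*

*(ii) Assume (C4) and fix $\eta>0$. For each $t$ with $|t|\le n^{-\eta}\min(1,hN^{1/\kappa})$, the event $S(t)-\ell(t)\le Cn\tau\log n$ is overwhelming, uniformly in $t$.*

**Proof:** (i) We have $w_0\ge2c_0$ on $[a,b]$. With overwhelming probability, every $\hat w_i(0)$ exceeds $3c_0/2$ and every error has at most $CN$ others within $3h$. On this event, $|\hat w_i(t)-\hat w_i(0)|\le C|t|/h$ for $|t|\le h$. So $\hat w_i(t)\ge c_0$ for $|t|\le c_1h$.

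(ii) Let $u=t/|t|$, and let $z\le(a+b)/2$ be in the support of $f_t$, so that $z\ge a-|t|\mu(u)$. For $y\in[z+h/4,z+h/2]$,

$$f_t(y)\ge cP\{u^\top X\ge\mu(u)-h/(4|t|)\}\ge c\min\{1,(h/|t|)^\kappa\}.$$

The right half of the support is treated symmetrically. The expected number of residuals within $h/2$ of any point of the support is therefore at least $n^c$. With overwhelming probability every residual has such a neighbour, and so $\hat w_i\ge K(1/2)/N$. Also with overwhelming probability, all interior observations have $\hat w_i\ge c_0$, and there are at most $Cn\tau$ others. Each of those adds at most $C\log n$ to $S-\ell$. ∎

The last proof applies Lindeberg's replacement method to a martingale. It uses a smoothed maximum, as in Chernozhukov *et al.* (2013).

**Lemma 6.** *Assume (C5). Let $\delta_i=hn^{\alpha_i}$ with $0<\alpha_1<\alpha_2$ and $\delta_2\le n^{-1/2}$. Let $\mathcal T$ be a maximal $(h\log n)$-separated subset of $\{|t|\le\delta_2\}$. Then*

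$$h^{1/2}\Big\{\max_{t\in\mathcal T}U(H_t)-\sup_{|t|\le\delta_1}U(H_t)\Big\}\xrightarrow{P}\infty .$$

**Proof:** All parameters below lie in $\{|t|\le\delta_2\}$. Put

$$H_t^\circ(\xi,\tilde\xi)=\frac{J((Z_t-\tilde Z_t)/h)}{h\{f(\epsilon)f(\tilde\epsilon)\}^{1/2}},\qquad B_t=H_t^\circ\,1\{X\ne\tilde X\},\qquad\zeta(t)=h^{1/2}U(B_t).$$

By (5), $H_t-H_t^\circ$ satisfies (M3) with $\gamma=C\tau$ for interior observations and $\gamma=C$ otherwise. So $h^{1/2}U(H_t-H_t^\circ)\prec\tau^{1/2}\le Cn^{-1/4}$. The function $H_t^\circ-B_t$ does not depend on $t$. It therefore suffices to prove the assertion with $\zeta(t)$ in place of $h^{1/2}U(H_t)$.

Choose $\alpha\in(\alpha_1,\alpha_2)$, and let $\mathcal T_1$ be an $hn^{\alpha_1-\alpha}$-net of $\{|t|\le\delta_1\}$ with $O(n^{p\alpha})$ points. By (M3), $\zeta(s)-\zeta(t)\prec|s-t|/h$ for $|s-t|\le h$. Hence $\sup_{|t|\le\delta_1}\zeta=\max_{\mathcal T_1}\zeta+o_P(1)$.

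*Covariances.* Let $\Delta=X-\tilde X$. Integrating out the two errors gives, uniformly in $s$ and $t$,

$$E\zeta(s)\zeta(t)=\frac{b-a}2\,E\Big[(J*J)\Big(\frac{(s-t)^\top\Delta}h\Big)1\{\Delta\ne0\}\Big]+o(1).$$

The variances thus tend to a common $v_0>0$. By (C5), $\sup_{|u|=1}P(|u^\top\Delta|\le x,\ \Delta\ne0)\to0$ as $x\downarrow0$. Since $J*J$ has compact support, the covariances between distinct points of $\mathcal T$ tend to zero uniformly.

Let $\zeta^G$ be a centred Gaussian vector on $\mathcal T_1\cup\mathcal T$ with the same covariances as $\zeta$. The set $\mathcal T$ has $n^{p\alpha_2+o(1)}$ points. The union bound, and Slepian's comparison with an equicorrelated vector, give respectively

$$\max_{\mathcal T_1}\zeta^G\le\{1+o_P(1)\}\sqrt{2v_0p\alpha\log n},\qquad\max_{\mathcal T}\zeta^G\ge\{1-o_P(1)\}\sqrt{2v_0p\alpha_2\log n}.\tag{6}$$

*Transfer of (6) to $\zeta$.* Apply (4) to $B_t$, and write $\zeta(t)=\sum_jd_j(t)$ with $d_j(t)=h^{1/2}\{g_{j,t}(\xi_j)-Pg_{j,t}\}\prec n^{-1/2}$. Given $\xi_1,\dots,\xi_{j-1}$, the covariance of $d_j(s)$ and $d_j(t)$ is
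$$\Gamma_j(s,t)=h\operatorname{Cov}_P(g_{j,s},g_{j,t}).$$
Each summand of $g_{j,t}$ has $L^1(P)$ norm at most $C/n$ and supremum at most $C/N$. The sum of the other summands is independent of it and is $O_\prec(N^{-1/2})$ at each point. Deleting one summand therefore changes $\Gamma_j$ by $O_\prec(hn^{-1}N^{-1/2})$. By (M2),
$$\Gamma_j-E\Gamma_j\prec h^{1/2}/n.$$

On either index set, let $\operatorname{smax}(x)=(\log n)^{-1}\log\sum_tn^{x_t}$. This differs from $\max_tx_t$ by at most a constant. Let $\varphi$ be a fixed smooth function with bounded derivatives. For $m=2,3$, the absolute values of the $m$th order partial derivatives of $\varphi(\operatorname{smax}(x)-y)$ sum to at most $C(\log n)^{m-1}$.

Replace the vectors $d_n,d_{n-1},\dots,d_1$ in turn by independent centred Gaussian vectors with covariances $E\Gamma_j$. At each step, expand to third order about the sum of the other terms. The first-order terms have mean zero. The second-order terms are controlled by $E\max_{s,t}|\Gamma_j-E\Gamma_j|$. The remainders are controlled by $E\max_t|d_j(t)|^3\le n^{-3/2+o(1)}$ and the same bound for the Gaussian vector. Summing over $j$ gives

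$$\sup_y\big|E\varphi(\operatorname{smax}(\zeta)-y)-E\varphi(\operatorname{smax}(\zeta^G)-y)\big|\le n^{o(1)}(h^{1/2}+n^{-1/2})\to0 .$$

Taking $\varphi$ to be a smooth step function shows that (6) holds for $\zeta$. Since $\alpha_2>\alpha$, the lemma follows. ∎
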